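\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\Wone}{\textsf{W}[1]}
\newcommand{\SClust}{$S$-\textsc{Clustering}}

\title{Parameterized Complexity of Categorical Clustering\\ with Group Capacities: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
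\maketitle

\begin{abstract}
\textsc{Categorical Clustering} asks to split the columns of an $m\times n$ matrix over a finite alphabet $\Sigma$ into $k$ clusters whose total Hamming distance to their medians is at most $B$. Fomin, Golovach and Purohit [WADS 2021] asked whether constraints on the clusters affect its parameterized complexity. They showed that bounds on cluster sizes do not: the problem stays solvable in time $2^{\Oh(B\log B)}|\Sigma|^B(mn)^{\Oh(1)}$.

We determine how far this extends when the columns come from $r$ groups and each cluster must contain between $p_i$ and $q_i$ columns of group $i$. For all fixed integers $0\le p_i\le q_i$ with $q_i\geq 1$, we prove a dichotomy. The running time above is attainable if $r=1$, or if $r=2$ and the bounds all lie in $\{0,1\}$ or all lie in $\{0,2\}$. In every other case the problem is \Wone-hard parameterized by $B$, even for binary matrices. We also prove dichotomies for capacities with nonzero integer demand vectors and for fixed rational bounds on the proportions of the groups. Finally, for a fixed alphabet and a fixed number of groups, every efficiently testable constraint on the group counts of a cluster admits an $\Oh(\log B)$-approximation in fixed-parameter time.
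\end{abstract}

\section{Introduction}\label{sec:intro}

Clusters are often required to have a prescribed composition. A team needs members with different roles, a facility has separate capacities for different kinds of clients, and a fair clustering must represent each protected group. We study the computational price of such requirements for categorical data, that is, for vectors over a finite alphabet $\Sigma$ compared by the Hamming distance $d_H$.

The unconstrained problem, \textsc{Categorical Clustering}, is fixed-parameter tractable (\FPT) parameterized by the cost $B$ for binary matrices~\cite{FGPan}. Fomin, Golovach and Purohit~\cite{FGPur} asked whether constraints change this. They proved that, over any fixed alphabet, tractability survives arbitrary lower and upper bounds on the size of the clusters. We show that size is an exceptional constraint in this respect, and we locate the boundary for three standard families of constraints.

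Let $\bfA=(\bfa_1,\dots,\bfa_n)$ be a matrix whose columns are divided into $r$ disjoint, possibly empty, \emph{groups}. The \emph{profile} of a set of columns is the vector in $\ZZ_{\ge0}^r$ that counts its members in each group. A \emph{constraint} is a set $S\subseteq\ZZ_{\geq0}^r\setminus\{\mathbf 0\}$ of allowed profiles.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\SClust\\[3pt]
\emph{Input:} An $m\times n$ matrix $\bfA=(\bfa_1,\dots,\bfa_n)$ over $\Sigma$, a group for each column, and integers $k\ge1$ and $B\ge0$.\\[3pt]
\emph{Task:} Decide whether the columns can be partitioned into $k$ clusters $I_1,\dots,I_k$ with profiles in $S$ so that $\sum_{i=1}^k\sum_{j\in I_i}d_H(\bfc_i,\bfa_j)\le B$ for some $\bfc_1,\dots,\bfc_k\in\Sigma^m$.
\end{minipage}}
\end{center}

\paragraph*{Our results.}
The parameter is always $B$. Our main theorem classifies all finite lower and upper capacities for the groups. Its case $r=1$ is the theorem of~\cite{FGPur}.

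\begin{theorem}\label{thm:main}
Fix $\bfp,\bfq\in\ZZ_{\ge0}^r$ with $\bfp\le\bfq$ and $q_i\ge1$ for all $i$, and let $S=\{\bfs\ne\mathbf 0\mid \bfp\le\bfs\le\bfq\}$. Then \SClust{} is solvable in $2^{\Oh(B\log B)}|\Sigma|^B(mn)^{\Oh(1)}$ time if
\begin{itemize}
\item[(i)] $r=1$, or
\item[(ii)] $r=2$ and $p_1,p_2,q_1,q_2\in\{0,1\}$, or
\item[(iii)] $r=2$ and $p_1,p_2,q_1,q_2\in\{0,2\}$.
\end{itemize}
In all other cases it is \Wone-hard, even for binary matrices.
\end{theorem}

Case (ii) is a matching problem. Case (iii) is a new tractable class, and it makes the boundary nonmonotone. Over a fixed alphabet, forming clusters of one red and two blue columns is \Wone-hard, forming clusters of two red and two blue columns is \FPT, and with three of each the problem is \Wone-hard again.

The hardness comes from a criterion that applies to arbitrary constraints. A profile is \emph{mixed} if it has at least two nonzero entries. It is \emph{exceptional} if deleting its zero entries leaves $(1,1)$ or $(2,2)$. A profile $\bfs\in S$ is \emph{extreme} if it is not a convex combination of other elements of $S$.

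\begin{theorem}\label{thm:extreme}
If a fixed constraint $S$, finite or infinite, has an extreme profile that is mixed and not exceptional, then \SClust{} is \Wone-hard for binary matrices.
\end{theorem}

For instance, it is \Wone-hard to require that every cluster meets each of three groups. By Theorem~\ref{thm:main}, neither exception can be removed unless $\FPT=\Wone$.

Two further dichotomies follow with one more reduction. Let $D\subseteq\ZZ^d$ be finite. In $D$-\textsc{Capacitated Clustering}, each column has a \emph{demand} from $D$, the input includes $\bfp,\bfq\in\ZZ^d$, and the total demand of each of the $k$ nonempty clusters must lie between $\bfp$ and $\bfq$.

\begin{theorem}\label{thm:demands}
Fix a finite nonempty set $D$ of nonzero integer vectors. If $|D|=1$, then $D$-\textsc{Capacitated Clustering} is \FPT{} for every fixed alphabet. Otherwise it is \Wone-hard, even for binary matrices and some fixed $\bfp=\bfq$.
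\end{theorem}

Thus the theorem of~\cite{FGPur} is unlikely to extend even to demands $1$ and $2$. The next theorem covers the bounds on proportions used in fair clustering~\cite{CKLV,Bera}.

\begin{theorem}\label{thm:proportions}
Fix a nonempty rational polytope $Q$ of probability vectors in $\mathbb R^r$, and let $S=\{\bfs\ne\mathbf 0\mid \bfs/\|\bfs\|_1\in Q\}$. If all vertices of $Q$ are unit vectors, so that $Q$ at most forbids some groups, then \SClust{} is \FPT{} for every fixed alphabet. Otherwise it is \Wone-hard for binary matrices.
\end{theorem}

We complement the lower bounds with an approximation algorithm that needs no structure in $S$ and satisfies the constraint exactly.

\begin{theorem}\label{thm:approx}
Fix $r$, and let $S$ be given by a polynomial-time membership test. In $2^{\Oh(B\log B)}|\Sigma|^{\Oh(B)}(mn)^{\Oh(1)}$ time one can either correctly reject an instance of \SClust{}, or find a partition into $k$ clusters with profiles in $S$ and cost $\Oh(B\log(B+1))$. For $r=1$ the cost is at most $B$.
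\end{theorem}

\paragraph*{High-level overview of the proof of Theorem~\ref{thm:main}.}
A set of identical columns with an allowed profile is a cluster of cost zero. Still, it can pay to break such a set and use its columns to complete other clusters. For one group, the broken sets and the clusters they feed can be assumed to form a forest~\cite{FGPur}, because columns can be shifted around any cycle. With several groups, a cycle may use columns of different groups, and the shift is no longer legal.

For capacities $(2,2)$ we use a different exchange. Each cluster on a cycle is cut into two halves, each with room for one red and one blue column, and the halves are moved in opposite directions along the cycle. In each half, one column saves the length of the move and the other loses at most that much. This gives a forest again, and the forest can be found by color coding.

For the lower bound, suppose that all clusters have profile $\bfs$. Modulo $\bfs$, each row of a binary matrix prescribes the net profile of the columns that disagree with their medians in that row. This bounds the cost of the row from below, and adding $\|\bfs\|_1$ identical columns with profile $\bfs$ does not change the bound. For every mixed nonexceptional $\bfs$, we design rows whose bounds can be met simultaneously only by clusterings that follow a prescribed cubic graph. The remaining freedom is the choice of the sets of identical columns to break, and it encodes a constraint satisfaction problem on that graph.

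\paragraph*{Related work.}
The algorithms of~\cite{FGPan,FGS,FGPur} find medians using a theorem of Marx~\cite{Marx}. We use the resulting list of medians from~\cite{FGPur}, as well as their scheme of guessing a forest and embedding it by color coding~\cite{AYZ}. For unbounded alphabets, even the unconstrained problem is \Wone-hard~\cite{FGS}.

The closest hardness result is due to Ganian, Hoang and Wietheger~\cite{GHW}. They prove that fair clustering of binary vectors is \Wone-hard parameterized by $B$ plus the size of a smallest fair set, and they give a constant-factor \FPT{} approximation for that problem. Their reduction uses $2K$ groups to encode a clique of size $K$, so its constraint changes with the parameter. Our lower bounds hold for a single fixed constraint, already with two groups. Their proof uses large, slightly unbalanced sets of identical vectors and counts the vectors that must move to repair the imbalance; related devices appear in Sections~\ref{sec:hard} and~\ref{sec:variants}. The benefit of breaking zero-cost clusters is also exploited in the lower bounds for equal-size clustering in~\cite{BFGPS}.

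Approximation schemes for constrained clustering with few clusters are given in~\cite{DingXu}; in our setting $k$ is unrestricted. Tree embeddings have been applied to fair clustering in~\cite{Backurs,DMV}. In Theorem~\ref{thm:approx} we apply them only to the $\Oh(B)$ vectors affected by an unknown solution, which makes the ratio independent of $n$, $m$ and $k$.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} collects notation and known tools. Section~\ref{sec:fpt} gives the algorithms of Theorem~\ref{thm:main}. Section~\ref{sec:hard} proves Theorem~\ref{thm:extreme} and completes Theorem~\ref{thm:main}. Section~\ref{sec:variants} proves Theorems~\ref{thm:demands}--\ref{thm:approx}, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We write $\|\cdot\|$ for the $\ell_1$-norm and $\bfe_i$ for the $i$-th unit vector. Inequalities between vectors are coordinatewise. Columns with different indices are different objects even if they are equal as vectors. As in~\cite{FGPur}, an \emph{initial cluster} is a maximal set of equal columns; it may meet several groups. When there are two groups, we call them \emph{red} and \emph{blue}. We assume $k\le n$, since otherwise the answer is no. For parameterized complexity, see~\cite{Book}.

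\subsection{Clusters and medians}
The \emph{cost} of a cluster $I$ is $\min_{\bfc}\sum_{j\in I}d_H(\bfc,\bfa_j)$. An optimal median $\bfc$ takes a most frequent symbol in each row. Splitting a cluster never increases the total cost. A \emph{solution} is a partition into $k$ clusters that satisfies the constraint and has total cost at most $B$.

\begin{proposition}[{\cite[Theorem~1 and Lemma~4]{FGPur}}]\label{prop:known}
Both of the following can be done in $2^{\Oh(B\log B)}|\Sigma|^B(mn)^{\Oh(1)}$ time.
\begin{itemize}
\item[(a)] Given $1\le p\le q$, decide whether there is a partition into $k$ clusters with sizes in $[p,q]$ and cost at most $B$.
\item[(b)] List a set $\cM(\bfA,B)\subseteq\Sigma^m$ such that every clustering of cost at most $B$ has total distance at most $B$ to suitable medians from $\cM(\bfA,B)$.
\end{itemize}
\end{proposition}

Let $\cM$ be the union of the sets $\cM(\bfA,B')$ for $0\le B'\le B$ and the set of columns of $\bfA$. Then $\cM$ contains an optimal median of every cluster $I$ of cost $B'\le B$: apply (b) with budget $B'$ to the clustering formed by $I$ and singletons.

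\begin{proposition}[\cite{NSS}]\label{prop:hash}
Given a finite set $Y$ and $\ell\ge1$, one can list in $2^{\Oh(\ell)}|Y|^{\Oh(1)}$ time a family of maps $Y\to\{1,\dots,\ell\}$ such that every subset of size at most $\ell$ is mapped injectively by one of them.
\end{proposition}

\section{\FPT{} algorithm for two groups}\label{sec:fpt}

Case (i) of Theorem~\ref{thm:main} is Proposition~\ref{prop:known}(a). In cases (ii) and (iii) we have $p_i\in\{0,q_i\}$. If $p_i=q_i$, we reject unless group $i$ has exactly $kq_i$ columns, and then the upper bound implies the lower bound. So we may assume $\bfp=\mathbf 0$.

If $\bfq=(1,1)$, every cluster is a singleton or a red--blue pair. It suffices to compute a minimum-weight red--blue matching with $n-k$ edges. For the rest of the section, $\bfq=(2,2)$.

\subsection{Technical lemma}

A \emph{bin} has a \emph{position} in $\Sigma^m$, two red slots and two blue slots. For each initial cluster $J$ with profile $(a,b)$, create $h_J=\lceil\max\{a,b\}/2\rceil$ \emph{initial bins} positioned at its vector. Give each column of $J$ its own \emph{home slot} of its color in these bins. The remaining slots of the initial bins are \emph{vacant}. Let $h=\sum_J h_J$.

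A \emph{packing} closes a set $C$ of initial bins and opens a family $N$ of \emph{new} bins at arbitrary positions, where $h-|C|+|N|\le k$. It then places the columns in distinct slots of their colors in the bins that are not closed. Its cost is the total distance from the columns to the positions of their bins.

The instance is a yes-instance if and only if there is a packing of cost at most $B$. Indeed, given a solution, close all initial bins and open one bin at each median. Conversely, the nonempty bins of a packing give at most $k$ clusters, which we can split until there are exactly $k$.

The \emph{graph} of a packing is the bipartite multigraph on $C\cup N$ with one edge $xy$ for each column that has its home in $x\in C$ and is placed in $y\in N$.

\begin{lemma}\label{lem:forest}
Every yes-instance has a packing of cost at most $B$ such that
\begin{itemize}
\item[(a)] each column whose home bin is not closed occupies its home slot,
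\item[(b)] $|C|\le B$,
\item[(c)] the graph of the packing is a forest, in particular without parallel edges, and
\item[(d)] every new bin is nonempty and has its position in $\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the packings of cost at most $B$, choose one with $|C|$ minimum and, subject to that, with the most columns in their home slots.

Suppose that a column violates (a). Move it to its home slot, and move the occupant of that slot, if any, to the slot just freed. The cost does not increase, by the triangle inequality, and more columns are at home. This proves (a).

No new bin has the position of a closed bin, since otherwise we could reopen the closed bin in its place. Suppose that $j\ge1$ bins of an initial cluster $J$ with profile $(a,b)$ are closed. Then only $2(h_J-j)\le\max\{a,b\}+1-2j$ slots of each color remain at its position. So at least $2j-1\ge j$ columns of $J$ have positive cost. Summing over $J$ gives (b).

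Suppose that the graph has a cycle $x_1y_1x_2y_2\cdots x_\ell y_\ell x_1$ with $x_i\in C$, $y_i\in N$ and $\ell\ge1$. The two cycle edges at $y_i$ are two columns in different slots of $y_i$. Whatever their colors, we can split the four slots of $y_i$ into two red--blue pairs, each containing one of these two columns. Move each pair, with its occupants, to the other end of the corresponding edge. If this edge has Hamming length $d$, the cost of its column drops from $d$ to $0$. The cost of the other occupant of the pair, if any, grows by at most $d$. Each $x_i$ receives two pairs, which make up exactly one bin. We can therefore reopen all $x_i$ and delete all $y_i$ without increasing the cost or the number of bins. This contradicts the minimality of $|C|$ and proves (c).

Finally, delete the empty new bins, and move each remaining new bin to an optimal median of its content in $\cM$. This gives (d) and preserves (a)--(c).
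\end{proof}

\subsection{Algorithm}

Consider a packing from Lemma~\ref{lem:forest}. Each column of a closed bin goes to a new bin or to a vacant slot. For each column of the second kind, attach to its home bin a new leaf representing that slot. Different slots of one bin give different leaves, so the graph remains a forest. It has at most $4B$ edges and $5B$ nodes.

The algorithm enumerates all \emph{patterns}. A pattern is a forest on at most $5B$ nodes, whose nodes are marked as \emph{closed}, \emph{new} or \emph{slot} nodes and whose edges are colored red or blue. We require that each edge has exactly one closed end, each slot node has degree one, and each new node has at most two edges of each color. We also require that $h$, minus the number of closed nodes, plus the number of new nodes, is at most $k$. There are $2^{\Oh(B\log B)}$ patterns, including the empty one.

A \emph{realization} of a pattern maps
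\begin{itemize}
\item the closed nodes to distinct initial bins, where the numbers of red and blue columns at home in the bin equal the numbers of red and blue edges at the node;
\item the slot nodes to distinct vacant slots of the colors of their edges, in bins that are not images of closed nodes;
\item the new nodes to vectors of $\cM$, not necessarily distinct.
\end{itemize}
Its cost is the sum over the edges of the Hamming distances between the positions of their ends. A realization defines a packing of the same cost, in which all other columns stay at home. By Lemma~\ref{lem:forest}, the instance is a yes-instance if and only if some pattern has a realization of cost at most $B$.

A realization involves at most $10B$ initial bins and vacant slots, counting the bins that contain its slots. Apply Proposition~\ref{prop:hash} with $\ell=10B+1$ to the set of all initial bins and vacant slots. For each map in the family, try all ways of assigning distinct hash values to the closed and slot nodes. Allow a closed node to use only bins with its value. Allow a slot node to use only slots with its value whose bin has a value assigned to no closed node. Every realization survives in some trial. Within a trial, the distinctness conditions and the condition on the bins of slots hold automatically.

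Each node now has its own list of admissible images, and the cost is a sum over the edges of a forest. Root each component. For a node and an image of it, the optimum of its subtree is the sum, over its children, of the minimum of the child's optimum plus the length of the connecting edge. No two new nodes are adjacent, so this takes $|\cM|(Bmn)^{\Oh(1)}$ time. The total time is $2^{\Oh(B\log B)}|\Sigma|^B(mn)^{\Oh(1)}$, as claimed in Theorem~\ref{thm:main}.

\section{Hardness of clustering with mixed profiles}\label{sec:hard}

We prove Theorem~\ref{thm:extreme}. Let $\bfs$ be an extreme profile of $S$ that is mixed and not exceptional, and let $t=\|\bfs\|\ge3$. We use only the groups with $s_i>0$. In our instances the set of all columns has profile $k\bfs$. Since $\bfs$ is extreme, a partition into $k$ clusters satisfies $S$ if and only if every cluster has profile $\bfs$.

\subsection{Technical lemmata}

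We reduce from \textsc{Cubic CSP}. Its input is a simple cubic bipartite graph $G=(V,E)$ with sides $V^+$ and $V^-$, a finite set $\Omega$, and a nonempty relation $R_e\subseteq\Omega^2$ for each edge $e$. The question is whether some $\tau\colon V\to\Omega$ satisfies $(\tau(v),\tau(w))\in R_{vw}$ for all edges $vw$ with $v\in V^+$. The following fact is standard.

\begin{lemma}\label{lem:csp}
\textsc{Cubic CSP} is \Wone-hard parameterized by $|V|$.
\end{lemma}

\begin{proof}
Take an instance of \textsc{Clique} with at least one edge and with even clique size $K\ge4$, and let $\Omega$ be its vertex set. Create a variable $(i,j)$ for all distinct $i,j\le K$. For each $i$, join the $K-1$ variables $(i,\cdot)$ by a cycle of equality constraints. Join $(i,j)$ and $(j,i)$ by the adjacency relation. The constraint graph is cubic; take its bipartite double cover, with the same relations. Each equality cycle is odd and so lifts to a single cycle. Hence the result is satisfiable if and only if there is a clique of size $K$.
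\end{proof}

\paragraph{Frames and models.}
A \emph{frame} consists of a set $X$ of \emph{sites} and a set of \emph{terminals}. All of them have \emph{positions}, which are binary vectors indexed by \emph{frame rows}. Each terminal is a column of a specified group. Each site has a \emph{scope}, which is either one vertex of $G$ or the two ends of an edge.

A \emph{model} is obtained as follows. At each site put $t$ columns with total profile $\bfs$. Partition these columns and the terminals into clusters of profile $\bfs$, and give each cluster a binary \emph{center}. Let $F$ be the total distance of the columns to their centers.

In any clustering with binary centers, a column \emph{descends} in a row if it has entry $1$ and its center has entry $0$. It \emph{ascends} if it has entry $0$ and its center has entry $1$. Let $\mathbf d_\rho$ and $\bfu_\rho$ be the profiles of the columns that descend and ascend in row $\rho$ in the model. The model is \emph{rigid} if, for every frame row $\rho$, the vectors $\mathbf d_\rho$ and $\bfu_\rho$ have disjoint supports and $\bfz_\rho=\mathbf d_\rho-\bfu_\rho$ satisfies
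\begin{equation}\label{eq:rigid}
\|\bfz_\rho+j\bfs\|>\|\bfz_\rho\|\qquad\text{for every integer }j\ne0.
\end{equation}

\paragraph{The instance.}
Suppose we have a frame, a rigid model and an integer $g$ with $0\le g\le3t|X|$. Put $L=3t|X|+1$. The matrix $\bfA$ has one column for each terminal. In addition, for each site $x$ and each assignment of values from $\Omega$ to its scope, it has a \emph{block} of $t$ equal columns with total profile $\bfs$. If the scope is an edge $e$, only the assignments in $R_e$ are used. There are two kinds of rows.
\begin{itemize}
\item Each frame row occurs $L$ times. In these rows a terminal has its position, and a block has the position of its site.
\item The \emph{label rows} are a row $(v,\omega)$ for all $v\in V$ and $\omega\in\Omega$, and some rows private to each block. A block has $1$ in row $(v,\omega)$ if it assigns $\omega$ to $v$. It has $1$ in one or two private rows, so that it has exactly three ones in the label rows. All other entries of label rows are $0$.
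\end{itemize}
Set $k=n/t$ and $B=LF+3t|X|-g$. Because a model exists, the set of all columns has profile $k\bfs$.

If $h$ of the $t$ columns of a cluster have $1$ in a row, this row costs $\min\{h,t-h\}=h-\max\{0,2h-t\}$. The \emph{gain} of the cluster is the sum of $\max\{0,2h-t\}$ over the label rows. Thus its cost in the label rows is three times its number of block columns, minus its gain.

Given a satisfying assignment $\tau$, replace the $t$ columns at each site of the model by the block that agrees with $\tau$, and make every other block a cluster by itself. We call this the \emph{clustering of $\tau$}. If the clusters inherited from the model have total gain $g$, then it costs at most $B$. The next two lemmas serve for the converse. In a solution, we take optimal medians as centers.

\begin{lemma}\label{lem:tight}
In every solution and every frame row $\rho$, the descending and ascending columns have profiles $\mathbf d_\rho$ and $\bfu_\rho$, respectively. The label rows cost at most $3t|X|-g$ in total.
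\end{lemma}

\begin{proof}
We break ties in the medians in the same way in all copies of a frame row. Let $\mathbf d'$ and $\bfu'$ be the two profiles for row $\rho$ in the solution. The clusters whose center has $1$ in $\rho$ have total profile in $\ZZ\bfs$. So the profile of the columns with entry $1$ is congruent to $\mathbf d'-\bfu'$ modulo $\ZZ\bfs$. In the model it is congruent to $\bfz_\rho$ for the same reason. The matrix and the model differ only in the number of blocks at each site, and therefore $\mathbf d'-\bfu'=\bfz_\rho+j\bfs$ for an integer $j$. One copy of the row costs
\[
\|\mathbf d'\|+\|\bfu'\|\ \ge\ \|\bfz_\rho+j\bfs\|\ \ge\ \|\bfz_\rho\|=\|\mathbf d_\rho\|+\|\bfu_\rho\|.
\]
The right-hand sides sum to $F$. Since $B<L(F+1)$, equality holds for every row. By~\eqref{eq:rigid} we get $j=0$, and equality in the first inequality means that $\mathbf d'$ and $\bfu'$ have disjoint supports. Hence $\mathbf d'=\mathbf d_\rho$ and $\bfu'=\bfu_\rho$. The budget left for the label rows is $B-LF$.
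\end{proof}

\begin{lemma}\label{lem:labels}
Suppose that some clusters of a solution, called \emph{active}, contain all terminals and are as many as the clusters of the model. Then their total gain is at least $g$. If it equals $g$, the block columns in the active clusters form a union of whole blocks.
\end{lemma}

\begin{proof}
The active clusters contain exactly $t|X|$ block columns. Their cost in the label rows is thus $3t|X|$ minus their total gain, and Lemma~\ref{lem:tight} gives the first claim. If the gain equals $g$, every other cluster has cost zero in the label rows. Such a cluster consists of $t$ block columns that agree in all private rows, so it is a block.
\end{proof}

In both constructions below, the frame and the model depend only on $G$ and $\bfs$ and have size polynomial in $|V|$. Hence the reductions take polynomial time and $B=|V|^{\Oh(1)}$.

\subsection{Profiles with a minority group}\label{sec:minority}

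Assume that some group has $0<s_i<t/2$, say group $1$. Call its columns \emph{red}, and put $a=s_1$ and $b=t-a$. Then $b>a\ge1$. Number the non-red members of a set with profile $\bfs$ by $1,\dots,b$, and let $\kappa(i)$ be the group of the $i$-th one.

\paragraph{Sites and terminals.}
For each $v\in V$ we build a tree $T_v$ in which every edge joins a site to a node called a \emph{station}. Start with a path $y_1x_1y_2x_2y_3$, where $x_1,x_2$ are sites and $y_1,y_2,y_3$ are stations, called \emph{hubs}. Attach new sites to each hub until it has degree $b$. Then attach new stations as leaves to each site until it has degree $b$. The tree has $3b-2\ge4$ sites. Number its edges from $\{1,\dots,b\}$ so that edges with a common end get different numbers.

For $v\in V^+$, choose three distinct sites $x_{vw}$ of $T_v$, one for each neighbor $w$, and give $x_{vw}$ the scope $\{v,w\}$. Every other site of any tree $T_v$ has scope $\{v\}$. For $w\in V^-$, name the three hubs of $T_w$ as $y_{vw}$, one for each neighbor $v$, and call them \emph{ports}.

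At each station put one terminal of group $\kappa(i)$ for each number $i\le b$ missing from its edges. At each station that is not a port, also put $a$ red terminals. Finally, create one more node, the \emph{dump}. For each site other than the sites $x_{vw}$, put $b$ terminals of groups $\kappa(1),\dots,\kappa(b)$ at the dump. We call the trees and the dump the \emph{parts} of the frame.

\paragraph{Positions.}
A terminal has the position of its node. The frame rows are as follows; all unspecified entries are $0$.
\begin{itemize}
\item For $v\in V^+$, an \emph{identifying row} has $1$ on $T_v$. For $w\in V^-$, an identifying row has $1$ on $T_w$ and on all trees $T_v$ with $v\in V^+$.
\item For each edge $xy$ of each tree, where $y$ is the station, a row $xy$ has $1$ on the component containing $y$ after the edge is deleted from the tree. If the tree is $T_w$ with $w\in V^-$, then for each neighbor $v$ of $w$, all nodes of $T_v$ get the entry of $y_{vw}$ in this row.
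\end{itemize}
The identifying rows are constant on each part and distinguish any two parts.

\paragraph{The model.}
Each station is the center of one cluster, which contains its terminals. Each site sends its $i$-th non-red column along its edge numbered $i$. The site $x_{vw}$ sends its red columns to the port $y_{vw}$. Every other site sends its red columns to a cluster centered at the dump, completed by $b$ dump terminals. All clusters have profile $\bfs$.

No red column ascends in any row. Indeed, the dump has position $\mathbf 0$, and the position of $y_{vw}$ is at most that of $x_{vw}$. A non-red column sent along an edge $xy$ ascends in row $xy$ and agrees with its center elsewhere. Terminals agree with their centers. Thus $\mathbf d_\rho=\mu\bfe_1$ and $\bfu_\rho=\theta\bfe_i$ for some $\mu\ge0$ and $i\neq1$, where $\theta=0$ for identifying rows and $\theta=1$ for the others. We have
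\[
\|\bfz_\rho+j\bfs\|=\mu+jt-\theta\quad(j\ge1),\qquad
\|\bfz_\rho+j\bfs\|\ge\mu+\theta+|j|(b-a)\quad(j\le-1).
\]
Both values exceed $\mu+\theta$, so the model is rigid. Set
\[
g=3(b-a)|V^+|+3t|V^-|.
\]

\begin{lemma}\label{lem:stations}
In every solution, the non-red columns of each cluster lie in one part. Moreover, the stations $y$ have distinct clusters $I_y$ with the following content: the terminals at $y$, one non-red column from each site adjacent to $y$, and, if $y$ is the port $y_{vw}$, $a$ red block columns from $T_v$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tight}, no non-red column descends and no red column ascends in a frame row. So in the frame rows every cluster satisfies
\begin{equation}\label{eq:order}
\text{each non-red column}\ \le\ \text{the center}\ \le\ \text{each red column}.
\end{equation}
No non-red column ascends in an identifying row either, which proves the first claim. We say that a cluster \emph{belongs} to the part containing its non-red columns.

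Fix a tree $T$, and project all vectors to the rows of its edges. Every column projects to $\mathbf 0$ or to the projection of a node of $T$; we identify the nodes with their projections. Two nodes differ exactly in the rows of the path between them. Going along that path raises an entry when we step from a site to a station, and lowers an entry otherwise. Hence distinct nodes satisfy $z\le z'$ if and only if $z$ is a site and $z'$ is an adjacent station.

Let $xy$ be an edge of $T$. Exactly one column ascends in row $xy$, and it is non-red. Let $I$ be its cluster. Since $b\ge2$, the cluster $I$ has another non-red column, and that column has $1$ in row $xy$. This row is constant on every part other than $T$, so $I$ belongs to $T$. Let $z$ be the node of the ascending column. By~\eqref{eq:order}, a red column of $I$ has $1$ in row $xy$ and projects to a node $z'\ge z$. Since $z$ and $z'$ differ in row $xy$, we get $z=x$ and $z'=y$. The center of $I$ lies between them and has $1$ in row $xy$, so it projects to $y$.

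Now fix a station $y$, and consider all clusters that belong to $T$ and whose centers project to $y$. We have just seen that there is at least one. By~\eqref{eq:order}, their non-red columns lie at $y$ or at adjacent sites. A column from an adjacent site $x$ ascends in row $xy$, so each such site contributes at most one. There are $b-\deg(y)$ non-red terminals at $y$. In total at most $b$ non-red columns are available. Hence there is exactly one such cluster $I_y$, and it uses all of them.

The red columns of $I_y$ project to $y$, again by~\eqref{eq:order}. If $y$ is not a port, the only such red columns are the $a$ red terminals at $y$. Taken over all trees, this accounts for every red terminal. If $y=y_{vw}$, the red columns projecting to $y$ lie in $T_v$, and those in $I_y$ must therefore be block columns.
\end{proof}

\paragraph{Correctness.}
We bound the gains of the clusters described in Lemma~\ref{lem:stations}. Only a row with more than $t/2$ ones contributes, and for each $v$ at most one row $(v,\omega)$ can do so.
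\begin{itemize}
\item The cluster of a leaf station has one block column, and a cluster belonging to the dump has at most $a$. Their gains are $0$.
\item The cluster of a hub of $T_v$, $v\in V^+$, has $b$ block columns from distinct sites. These can share only rows $(v,\omega)$. Its gain is at most $2b-t=b-a$, with equality if and only if all $b$ columns assign the same value to $v$.
\item In the cluster of a port $y_{vw}$, each label row other than the rows $(w,\omega)$ has at most $a$ ones. Its gain is at most $t$, with equality if and only if all $t$ columns assign the same value to $w$.
\end{itemize}
These bounds sum to $g$. The clustering of a satisfying assignment attains all of them, so it is a solution.

Conversely, take a solution. Declare active the clusters $I_y$ and the clusters belonging to the dump. They contain all terminals and are as many as in the model. By Lemma~\ref{lem:labels}, all the bounds above are attained, and the active block columns form whole blocks. Each site has exactly $b$ active non-red columns, so it has exactly one active block.

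Every site of $T_v$ is adjacent to a hub, and consecutive hubs share a site. So all active blocks of $T_v$ assign the same value $\tau(v)$ to $v$. For an edge $vw$ with $v\in V^+$, the red columns of $I_{y_{vw}}$ lie in $T_v$ and assign $\tau(w)$ to $w$. The only site of $T_v$ with $w$ in its scope is $x_{vw}$. Its active block therefore assigns $(\tau(v),\tau(w))$, and this pair lies in $R_{vw}$. Thus $\tau$ is satisfying.

\subsection{Two groups of equal size}\label{sec:equal}

If no group has $0<s_i<t/2$, then $\bfs=(a,a)$. Since $\bfs$ is not exceptional, $a\ge3$.

\paragraph{The frame and the model.}
Create a site $x_e$ with scope $e$ for each edge $e$, and $a$ sites with scope $\{v\}$ for each $v\in V$. In the model, some columns of each site are \emph{exports}. The site $x_e$ exports one red and one blue column. Each site of $v\in V^+$ exports one red column, and each site of $v\in V^-$ exports one blue column.

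For $v\in V^+$, the \emph{hub cluster} of $v$ consists of the $a$ exports of the sites of $v$, the blue exports of the three sites $x_e$ with $v\in e$, and $a-3$ blue terminals. For $v\in V^-$ it is defined in the same way with the colors exchanged. Each site column that is not an export is completed by $t-1$ new terminals to a \emph{leaf cluster} of that site, with profile $\bfs$. The frame rows are the following.
\begin{itemize}
\item Each leaf cluster has a row with $1$ exactly on its terminals.
\item Each site has a row with $1$ exactly on the site and on the terminals of its leaf clusters.
\item For each edge $e$ and each $v\in e$, a row $[v,e]$ has $1$ exactly on $x_e$, the sites of $v$, the terminals of the leaf clusters of all these sites, and the terminals of the hub cluster of $v$.
\end{itemize}
A leaf cluster is centered at the position of its terminals. The center of the hub cluster of $v$ has $1$ exactly in the three rows $[v,e]$.

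In a leaf row, one column ascends and none descends. In a site row, the exports of the site descend and nothing ascends. In both cases $\|\bfz_\rho\|\le2<t/2$, which implies~\eqref{eq:rigid}. In a row $[v,e]$ with $v\in V^+$, the red export of $x_e$ descends and the blue exports of the other two edges at $v$ ascend. Here $\bfz_\rho=(1,-2)$, and $\|\bfz_\rho+j\bfs\|\ge2a-1>3$ for $j\ne0$. The case $v\in V^-$ is symmetric. So the model is rigid. Set $g=6|V|$.

\begin{lemma}\label{lem:equal}
For every cluster of the model, every solution has a cluster with the same terminals and the same numbers of red and blue columns from each site.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:tight} throughout. The clusters whose center has $1$ in a given leaf row contain the $t-1$ terminals of that leaf and one more column. So there is exactly one such cluster, and its extra column is not a terminal of another leaf. Let $x$ be the site of this leaf. At most two columns descend in the row of $x$, so the center has $1$ there. Nothing ascends in that row, so the extra column is a block column of $x$. This proves the claim for leaf clusters.

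The columns that descend in the row of $x$ are therefore block columns of $x$, with the same profile as its exports in the model. Call them exports too. Since nothing ascends in site rows, the exports and the hub terminals are exactly the columns of the clusters whose centers have $0$ in all site rows.

Let $v\in V^+$. In a row $[v,e]$, no blue column descends and no red column ascends. So if a cluster has a blue column with $1$ in this row, all its red columns have $1$ there. It follows that the cluster of the blue export of $x_e$ takes its red columns from the $a$ exports of the sites of $v$ and the red export of $x_e$. It thus contains at least $a-1$ of the former. As $2(a-1)>a$, this is the same cluster for all three edges $e$ at $v$.

The only red exports or red hub terminals with $1$ in all three rows $[v,e]$ are the $a$ exports of the sites of $v$. These are therefore the red columns of this cluster. The blue terminals of the hub cluster of $v$ also have $1$ in all three rows, so they lie in the same cluster. The case $v\in V^-$ is symmetric.
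\end{proof}

\paragraph{Correctness.}
A leaf cluster has gain $0$. The hub cluster of $v$ has $a+3$ block columns from distinct sites, and these can share only rows $(v,\omega)$. Its gain is at most $2(a+3)-t=6$, with equality if and only if they all assign the same value to $v$. So the clustering of a satisfying assignment is a solution.

Conversely, in a solution declare the clusters of Lemma~\ref{lem:equal} active. By Lemma~\ref{lem:labels}, each hub cluster has gain $6$, and the $t$ active columns of each site form one block. For each $v$, all active blocks with $v$ in their scope meet the hub cluster of $v$, so they agree on a value $\tau(v)$. The active block of $x_e$ shows that $\tau$ satisfies $R_e$. Together with Lemma~\ref{lem:csp} and Section~\ref{sec:minority}, this proves Theorem~\ref{thm:extreme}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithms are in Section~\ref{sec:fpt}. Every nonzero $\bfs$ with $s_i\in\{p_i,q_i\}$ for all $i$ is extreme. If $r\ge3$, apply Theorem~\ref{thm:extreme} to $\bfq$. If $r=2$, let $E_i=\{p_i,q_i\}\setminus\{0\}$. Theorem~\ref{thm:extreme} applies unless $E_1\times E_2\subseteq\{(1,1),(2,2)\}$. This inclusion forces $E_1=E_2=\{1\}$ or $E_1=E_2=\{2\}$, which are cases (ii) and (iii).
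\end{proof}

\section{Clustering with other constraints}\label{sec:variants}

\subsection{Demands and proportions}

We need one constraint that Theorem~\ref{thm:extreme} does not cover, because its only extreme profile is $(1,1)$.

\begin{lemma}\label{lem:balanced}
For $S=\{(j,j)\mid j\ge1\}$, \SClust{} is \Wone-hard for binary matrices. This also holds if at most $k$ clusters are allowed instead of exactly $k$.
\end{lemma}

\begin{proof}
We reduce from \textsc{Cubic CSP}. The sites are now the vertices and the edges of $G$. Let $\ell=|V|+|E|$, $P=3\ell+5$ and $B=6\ell(P-1)$.

An \emph{anchor} is a unit vector with a row of its own. It occurs as $B+1$ red and $B+1$ blue columns, plus a possible \emph{surplus} of further copies. For all $v\in V$ and $\omega\in\Omega$, create an anchor $(v,\omega)$ without surplus. Each site also has anchors of its own. A vertex in $V^+$ has one with a surplus of three red columns, and a vertex in $V^-$ has one with a surplus of three blue columns. An edge has two, with surpluses of two red and of two blue columns, respectively.

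For each vertex with each value, and each edge $e$ with each pair in $R_e$, create a block of three red and three blue equal columns. The block has $1$ in the rows of the anchors of its site and of the anchors $(v,\omega)$ given by its assignment. These are at most four rows. Add private rows so that it has exactly $P$ ones. Let $k$ be the number of anchors plus the number of blocks, minus $\ell$.

Given a satisfying assignment $\tau$, form one cluster for each anchor and each block, and then dissolve the $\ell$ blocks that agree with $\tau$. Each of them first cancels the surpluses of the anchors of its site. The three remaining columns of a vertex $v$ go to $(v,\tau(v))$. For an edge $vw$ with $v\in V^+$, the remaining blue column goes to $(v,\tau(v))$ and the remaining red column goes to $(w,\tau(w))$. This gives $k$ balanced clusters. Each of the $6\ell$ moved columns is at distance $P-1$ from its anchor, so the cost is at most $B$.

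Conversely, consider at most $k$ balanced clusters of cost at most $B$. Choose majority medians, breaking ties toward $0$. Each anchor has more than $B$ copies, so it is the median of some cluster. Call a block \emph{kept} if its columns form a strict majority of some cluster, and \emph{dissolved} otherwise. The vector of a kept block is a median, so at least $\ell$ blocks are dissolved. All medians have $0$ in the private rows of a dissolved block, so that block costs at least $6(P-4)$. Since $(\ell+1)(P-4)>\ell(P-1)$, exactly $\ell$ blocks are dissolved. Hence the medians are exactly the anchors and the kept blocks, each used once.

A dissolved block is at distance at least $2(P-4)>P-1$ from every kept block. Its distance to an anchor is $P-1$ if it has $1$ in the row of that anchor, and $P+1$ otherwise. The dissolved blocks therefore use the whole budget. Each of their columns goes to an anchor in whose row it has $1$, and every other column equals its median.

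Every site has an anchor with a surplus, so every site has a dissolved block, and thus exactly one. Let $\tau(v)$ be the value of the dissolved block of the vertex $v$. For $v\in V^+$, the anchor of $v$ must take all three blue columns of this block and none of its red columns. The three red columns go to $(v,\tau(v))$, which then needs three blue columns from the dissolved blocks of the edges at $v$. Each of these blocks has at most one blue column left after serving its own anchors. So all three assign $\tau(v)$ to $v$. The same holds for $V^-$ with the colors exchanged, and $\tau$ is satisfying.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:demands}]
If $|D|=1$, the constraint confines the cluster size to an interval, and Proposition~\ref{prop:known}(a) applies. Otherwise choose distinct $\bfu,\bfv\in D$, and use them as the demands of red and blue columns.

If $\bfu$ and $\bfv$ are linearly independent, then $\bfp=\bfq=\bfu+2\bfv$ allows only the profile $(1,2)$, and Theorem~\ref{thm:extreme} applies. Otherwise write $\bfu=\alpha\bfw$ and $\bfv=\beta\bfw$ with coprime nonzero integers $\alpha,\beta$. By symmetry assume $|\alpha|\le|\beta|$. If $|\beta|=1$, then $\bfv=-\bfu$, and $\bfp=\bfq=\mathbf 0$ gives the constraint of Lemma~\ref{lem:balanced}. If $|\beta|\ge2$, again take $\bfp=\bfq=\bfu+2\bfv$. The allowed profiles are the nonnegative vectors $(1,2)+j(\beta,-\alpha)$ with $j\in\ZZ$. Among them, $(1,2)$ alone has the smallest first entry. So it is extreme, and Theorem~\ref{thm:extreme} applies.
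\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proportions}]
If all vertices of $Q$ are unit vectors, reject if a forbidden group occurs, and otherwise use Proposition~\ref{prop:known}(a) with $p=1$ and $q=n$.

In the other case, take a vertex of $Q$ with at least two nonzero entries, and let $\bfs$ be the smallest nonzero profile proportional to it. If a combination of elements of $S$ with positive coefficients is proportional to $\bfs$, then each of these elements is an integer multiple of $\bfs$, because we chose a vertex. In particular, $\bfs$ is extreme. Its entries have no common divisor, so Theorem~\ref{thm:extreme} applies unless its nonzero entries are $(1,1)$. In that case use the instances of Lemma~\ref{lem:balanced} on these two groups. They have equally many red and blue columns, since $|V^+|=|V^-|$. Hence a partition satisfies $S$ if and only if all its clusters are balanced.
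\end{proof}

The hardness in Theorem~\ref{thm:proportions} persists if at most $k$ clusters are allowed, as in~\cite{GHW}. For the instances of Theorem~\ref{thm:extreme}, split each cluster of profile $j\bfs$ into $j$ clusters of profile $\bfs$. The remaining case is part of Lemma~\ref{lem:balanced}.

\subsection{Approximation for arbitrary constraints}

We prove Theorem~\ref{thm:approx} by showing that a tree always suffices at a logarithmic loss. We use tree embeddings together with the removal of Steiner points.

\begin{proposition}[\cite{FRT,Gupta}]\label{prop:frt}
Let $(Z,d)$ be a metric space with $2\le|Z|<\infty$. For every multiset of pairs from $Z$, there is a tree with vertex set $Z$ and edge lengths given by $d$ in which the sum of the distances of these pairs is $\Oh(\log|Z|)$ times their sum in $d$.
\end{proposition}

For $y\in\cM$, let $\pi(y)$ be the profile of the set of columns equal to $y$. For $\bfw\in\{0,\dots,n\}^r$, let $H(\bfw)$ be the set of $h\in\{0,\dots,k\}$ such that $\bfw$ is a sum of $h$ elements of $S$. For other $\bfw\in\ZZ^r$, let $H(\bfw)=\emptyset$. These sets, with witnesses, can be computed by dynamic programming in polynomial time, since $r$ is fixed.

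A \emph{plan} consists of a tree $T$ on a nonempty set $Z\subseteq\cM$ with $|Z|\le2B+1$, and a map $\delta\colon\cM\to\{-B,\dots,B\}^r$ that vanishes outside $Z$ and sums to $\mathbf 0$. We require that there are numbers $h_y\in H(\pi(y)-\delta(y))$ with $\sum_{y\in\cM}h_y=k$. The \emph{weight} of the plan is
\[
\sum_{e=yy'\in E(T)}d_H(y,y')\,\Big\|\sum_{z\in Z_e}\delta(z)\Big\|,
\]
where $Z_e$ is the vertex set of either component of $T-e$.

\begin{lemma}\label{lem:plan}
A plan yields a partition into $k$ clusters with profiles in $S$ whose cost is at most the weight of the plan. Every yes-instance has a plan of weight $\Oh(B\log(B+1))$, and of weight at most $B$ if $r=1$.
\end{lemma}

\begin{proof}
For each group $i$, take the unique flow on $T$ with net supplies $\delta_i$. The total cost of these $r$ flows is the weight of the plan. Decompose each flow into unit paths from supply vertices to demand vertices, and move one column of group $i$ along each path. Enough columns are available because $\pi(y)-\delta(y)\ge\mathbf 0$. The columns now at $y$ have profile $\pi(y)-\delta(y)$ and can be split into $h_y$ allowed clusters with center $y$. The triangle inequality gives the bound on the cost.

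Conversely, take a solution with medians in $\cM$. Call a pair formed by a column and its median a \emph{move} if the two vectors differ. There are at most $B$ moves, of total length at most $B$. Let $Z$ be the set of their ends, or any single vector of $\cM$ if there are no moves. Let $\delta(y)$ be the profile of the moves leaving $y$ minus that of the moves entering $y$. Together with any tree on $Z$, this is a plan. The norm in the term for an edge $e$ is at most the number of moves whose tree path uses $e$. So the weight is at most the total length of the moves in the tree, and Proposition~\ref{prop:frt} gives the first bound.

If $r=1$, the moves form a single flow of cost at most $B$. Canceling cycles, as in~\cite{FGPur}, turns it into a flow with the same net supplies, no larger cost, and a forest as its support. Extend this forest to a tree on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
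We compute a plan of minimum weight, and reject if there is none within the bound of Lemma~\ref{lem:plan}. Enumerate $\ell\le2B+1$, a tree on $\{1,\dots,\ell\}$, and vectors $\delta^1,\dots,\delta^\ell\in\{-B,\dots,B\}^r$ with sum $\mathbf 0$. There are $2^{\Oh(B\log B)}$ choices, and they determine all the norms in the weight. For each map $\xi\colon\cM\to\{1,\dots,\ell\}$ from Proposition~\ref{prop:hash}, we place node $i$ at a vector of $\cM_i=\xi^{-1}(i)$. Every plan arises in some trial.

If node $i$ is placed at $y$, the possible numbers of clusters centered in $\cM_i$ form the sumset
\[
K_i(y)=H(\pi(y)-\delta^i)+\sum_{y'\in\cM_i\setminus\{y\}}H(\pi(y')),
\]
of which we keep the elements that are at most $k$. Root the tree. For each node $i$, each $y\in\cM_i$ and each $h\le k$, compute the minimum weight of the subtree of $i$ when $i$ is placed at $y$ and the classes $\cM_j$ of the subtree hold $h$ clusters in total. Start with value $0$ for $h\in K_i(y)$ and $+\infty$ otherwise. Then add the children one at a time, minimizing over the position and the cluster count of the child. The best root entry with $h=k$ is the optimum of the trial. Each trial takes $(|\cM|Bmn)^{\Oh(1)}$ time, which gives the stated bound.
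\end{proof}

\section{Conclusion}\label{sec:concl}

We classified categorical clustering, parameterized by its cost, under finite group capacities, nonzero demands and rational bounds on proportions. Within these families, and assuming $\FPT\ne\Wone$, the only tractable constraints beyond cluster size are those for two groups with bounds in $\{0,1\}$ or in $\{0,2\}$.

Some constraints remain unclassified. Theorem~\ref{thm:extreme} handles infinite upper bounds whenever there is a mixed nonexceptional extreme profile. It does not cover the requirement of at least two red and at least two blue columns, nor the demand set $\{0,1\}$. More generally, is there a dichotomy for all finite constraints $S$? We also do not know whether, for a fixed number of groups, the logarithmic ratio in Theorem~\ref{thm:approx} can be replaced by a constant.

\end{document}
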